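# A parametric submodular-supermodular procedure with a nearly optimal iteration bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we bound the number of iterations needed to reach an exact local minimum of a difference $f-g$ of submodular functions on $n$ elements. The procedure of Narasimhan and Bilmes reaches one, but it can take exponentially many iterations, and the known polynomial bounds give only approximate local minima. We consider objectives with one trade-off parameter, such as $f(A)-g(A)+\lambda|A|$. For every $f$ and $g$, a deterministic variant of the procedure finds exact local minima simultaneously for all $\lambda$ in a given interval, apart from a set of measure $\epsilon$. It uses $O(nR/\epsilon)$ iterations, where $R$ measures the range of the objective. The result extends to strictly increasing submodular penalties. For the cardinality penalty, we show that the bound is optimal up to a logarithmic factor. We also show that the unmodified procedure can take $2^{n/6}$ iterations for every $\lambda\in[0,1]$, even when $R=O(n)$.

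## 1 Introduction

Differences of submodular functions appear in machine learning when one information measure is weighed against another, or against a cost. Narasimhan and Bilmes [1] introduced the submodular-supermodular procedure for minimizing them, as a discrete analog of the concave-convex procedure [2]. Their main result is that the procedure terminates at a set no worse than the starting set. With $O(n^k)$ permutations per iteration, that set cannot be improved by adding, or by deleting, at most $k$ elements. They asked for a polynomial bound on the number of iterations.

There is no such bound for every objective. Byrnes [3] showed that the procedure can take exponentially many iterations, and Iyer and Bilmes [4] showed that finding a local minimum is PLS-complete. Polynomial bounds have therefore been obtained by weakening the conclusion [4, 5, 6]. The closest results are those of El Halabi, Orfanides and Hoheisel [5, 6]. Their algorithms find a set that is locally optimal up to an additive error $\epsilon$ in $D/\epsilon$ iterations, where $D$ is the optimality gap of the starting set.

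Exact local optima have been studied through smoothed analysis, for example for cuts [7] and for other problems with linear costs and structured neighborhoods [8]. These papers perturb every cost coefficient independently. Even then, some local search methods have superpolynomially long executions [9].

In this paper, we keep the exact conclusion of [1] and leave $f$ and $g$ arbitrary. We use only the presence of one scalar parameter, in an objective $f-g+\lambda\kappa$. Here $\kappa$ is a penalty whose increments are at least 1 and whose largest value is $K$, and $\lambda$ lies in an interval of length $w$. We prove the following.

1. A deterministic run of $O(KR/\epsilon)$ iterations gives the conclusion of [1] for all $\lambda$ outside a set of measure $\epsilon$ (Theorem 7).
2. For a prescribed $\lambda$, the method always gives that conclusion, using at most three times as many iterations as the original procedure. Averaged over $\lambda$, it uses $O(KD/w+nK^2)$ iterations (Theorem 8).
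3. For the cardinality penalty, the first bound is optimal up to a logarithmic factor (Theorem 10). Neither polynomial bound holds for the original procedure (Proposition 11).

Several ingredients come from earlier work. Replacing a concave term by its tangent is the idea of [2], and reusing local minima across penalty weights is standard in subset selection [10]. Theorem 10 uses a hidden random path, following Aldous [11] and Aaronson [12]. Proposition 11 first tunes the state to the parameter and then runs a counter, a plan that Michel and Scott [9] used for cuts.

## 2 Preliminaries

Let $V$ be a set of $n\ge1$ elements. Set functions are given by value oracles.

**Definition 1.** *A function $f:2^V\to\mathbb R$ is submodular if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq V$.*

**Definition 2.** *An instance consists of set functions $f,g,\kappa$, a starting set $A_0$, and an interval $\Lambda=[\lambda_0,\lambda_0+w]$ with $w>0$, such that*

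1. *$g$ is submodular and $g(\emptyset)=0$;*
2. *$\kappa(\emptyset)=0$, and $\kappa(A\cup\{x\})\ge\kappa(A)+1$ whenever $x\notin A$;*
3. *$f+\lambda\kappa$ is submodular for every $\lambda\in\Lambda$.*

For submodular $f$, the last condition holds if $\kappa$ is modular, or if $\kappa$ is submodular and $\lambda_0\ge0$. We write

$$\phi=f-g,\qquad \psi_\lambda=\phi+\lambda\kappa,\qquad K=\kappa(V),$$

$$D=\psi_{\lambda_0}(A_0)-\min\psi_{\lambda_0},\qquad R=\max\psi_{\lambda_0}-\min\psi_{\lambda_0}+Kw.$$

Our algorithm does not need to know $D$ or $R$.

The prefixes of a permutation $\pi$ of $V$ are the sets $P_i=\{\pi(1),\dots,\pi(i)\}$ for $0\le i\le n$. Let $h_\pi$ be the modular function with $h_\pi(\pi(i))=g(P_i)-g(P_{i-1})$.

**Proposition 3** (Edmonds [13]). *We have $h_\pi\le g$, with equality on every prefix of $\pi$.*

Hence $F_{\pi,\lambda}=f+\lambda\kappa-h_\pi$ is a submodular upper bound on $\psi_\lambda$ that is exact on the prefixes of $\pi$.

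For each set $A$, fix a nonempty list $\Pi(A)$ of permutations having $A$ as a prefix. The lists do not depend on $\lambda$. They are *$k$-complete* if every set obtained from $A$ by adding at most $k$ elements, or by deleting at most $k$ elements, is a prefix of some member of $\Pi(A)$. Lists of size $O(n^k)$ suffice.

**Definition 4.** *An iteration at $(A,\lambda)$ minimizes $F_{\pi,\lambda}(B)$ over $\pi\in\Pi(A)$ and $B\subseteq V$. An upward iteration is restricted to $B\supseteq A$, and a downward iteration to $B\subseteq A$. An iteration succeeds if its minimum is less than $\psi_\lambda(A)$. The set $A$ is stable at $\lambda$ if the unrestricted iteration fails.*

An iteration consists of $|\Pi(A)|$ submodular minimizations, each taking polynomial time [14]. A successful iteration returns a set $B$ with $\psi_\lambda(B)<\psi_\lambda(A)$.

The *original procedure* [1] starts at $A_0$ and repeats iterations at a fixed $\lambda$ until one fails. It stops within $2^n$ iterations. With $k$-complete lists, Proposition 3 shows that a stable set is a *$k$-local minimum*: adding at most $k$ elements, or deleting at most $k$ elements, does not lower $\psi_\lambda$.

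We say that $A$ *solves* $\lambda$ if $A$ is stable at $\lambda$ and $\psi_\lambda(A)\le\psi_\lambda(A_0)$. This is what [1] guarantees for its output. Two iterations can certify stability on a whole interval.

**Lemma 5.** *Let $[a,b]\subseteq\Lambda$. If the upward iteration at $(A,a)$ and the downward iteration at $(A,b)$ both fail, then $A$ is stable at every $\lambda\in[a,b]$.*

*Proof.* Fix $\pi\in\Pi(A)$. The difference $F_{\pi,\lambda}(B)-F_{\pi,\lambda}(A)$ is nondecreasing in $\lambda$ for $B\supseteq A$ and nonincreasing for $B\subseteq A$. In both cases it is therefore nonnegative on $[a,b]$. For arbitrary $B$, submodularity gives

$$F_{\pi,\lambda}(B)\ge F_{\pi,\lambda}(A\cup B)+F_{\pi,\lambda}(A\cap B)-F_{\pi,\lambda}(A)\ge F_{\pi,\lambda}(A)=\psi_\lambda(A).\qquad\square$$

Both applications considered in [1] give instances of this kind.

### 2.1 Feature selection

Let $g(A)$ be the entropy of a set $A$ of discrete features, which is nondecreasing and submodular. Let $\kappa(A)$ be a submodular cost of computing them. If every additional feature costs something, we can choose units so that the increments of $\kappa$ are at least 1. The trade-off between cost and information is then $\lambda\kappa-g$. Here the parameter is already part of the problem.

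### 2.2 Discriminatively structured graphical models

For a class variable $Y$, the EAR criterion scores a partition of the observed variables by $I(X_A;X_{\bar A}\mid Y)-I(X_A;X_{\bar A})$. We exclude trivial partitions by fixing one variable on each side and letting $V$ index the others. After subtracting constants and adding a small penalty $\lambda|A|$, we obtain an instance with $K=n$.

## 3 The parametric submodular-supermodular procedure

In this section, we describe the procedure and bound its number of iterations. The original procedure can be slow because its improvements can be tiny. Suppose instead that we lower $\lambda$ whenever the set grows and raise $\lambda$ whenever it shrinks. This amounts to replacing $\lambda\kappa$ by a concave function of $\kappa$. A move changes $\kappa$ by at least 1, so the curvature turns any improvement into one of a definite size.

To reach almost every parameter, we take the slopes of the concave function from the part of $\Lambda$ that remains to be solved. We store that part as

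$$M=\lfloor4K\rfloor+1\le5K$$

closed intervals with disjoint interiors, called *cells*. They are always numbered $C_0,\dots,C_{M-1}$ from right to left. The cell of a set $A$ is $C_{\lfloor4\kappa(A)\rfloor}$.

---
**Algorithm 1:** parametricSubmodularSupermodular

**Data:** An instance and a number $\epsilon\ge0$

**Result:** Pairs $(C,A)$ such that $A$ solves every $\lambda\in C$

Divide $\Lambda$ into $M$ equal cells and set $A\leftarrow A_0$. While the total length of the cells exceeds $\epsilon$, perform the following round.

1. If $\psi_\lambda(A_0)<\psi_\lambda(A)$ at an endpoint $\lambda$ of the cell of $A$, set $A\leftarrow A_0$.
2. Let $[a,b]$ be the cell of the current set $A$. Perform the upward iteration at $(A,a)$ and the downward iteration at $(A,b)$.
3. If either succeeds, replace $A$ by the set returned by a successful one.
4. Otherwise, output $([a,b],A)$, delete this cell, bisect a longest remaining cell, and renumber the cells.

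---

We call a round a *move* if it ends in step 3, and a *deletion* if it ends in step 4.

Let $\ell$ be the greatest cell length at the start of a round. By induction, every cell has length $\ell$ or $\ell/2$, and $\ell=w/(2^iM)$ for some $i\ge0$. The rounds with a given $i$ form *phase $i$*. Each deletion reduces the number of cells of length $\ell$, so a phase has at most $M$ deletions.

### 3.1 A potential function

For $s\in[0,K]$, let $q(s)$ be the midpoint of $C_{\lfloor4s\rfloor}$. This function is nonincreasing. Define

$$\Phi(A)=\phi(A)+\int_0^{\kappa(A)}q(s)\,ds.$$

The potential $\Phi$ depends on the current cells. Since $q$ takes values in $\Lambda$, we always have

$$\psi_{\lambda_0}(A)\le\Phi(A)\le\psi_{\lambda_0}(A)+Kw.\tag{1}$$

**Lemma 6.** *A move lowers the potential of the current set by at least $\ell/4$. A deletion raises it by at most $w$.*

*Proof.* If $\psi_\lambda(B)<\psi_\lambda(A)$, then

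$$\Phi(B)-\Phi(A)<\int_{\kappa(A)}^{\kappa(B)}\bigl(q(s)-\lambda\bigr)\,ds.\tag{2}$$

First consider a reset in step 1. Here $B=A_0$, and $\lambda$ is an endpoint of the cell $C_j$ of $A$. Suppose $\kappa(B)\ge\kappa(A)$. The integrand is at most $\ell/2$ where $\lfloor4s\rfloor=j$, which is a set of length at most $1/4$. It is negative on the rest of the range. Thus the potential rises by at most $\ell/8$. If $\kappa(B)<\kappa(A)$, the same argument applies to $\lambda-q(s)$ on $[\kappa(B),\kappa(A)]$.

Next consider a successful upward iteration from a set $A$ with cell $C_j=[a,b]$. Then $\lambda=a$ and $\kappa(B)\ge\kappa(A)+1$. For $s\ge\kappa(A)$, we have $q(s)-a\le\ell/2$. For an integer $i\ge1$ and $s\ge\kappa(A)+i/4$, we have $\lfloor4s\rfloor\ge j+i$. All cells have length at least $\ell/2$, so in this range

$$q(s)-a\le-(2i-1)\ell/4.$$

Split $[\kappa(A),\kappa(A)+1]$ into quarters, and discard the nonpositive remainder of the integral in (2). This gives

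$$\Phi(B)-\Phi(A)<\frac14\left(\frac\ell2-\frac\ell4-\frac{3\ell}4-\frac{5\ell}4\right)=-\frac{7\ell}{16}.$$

For a downward iteration, $s\le\kappa(A)-i/4$ implies $\lfloor4s\rfloor\le j-i$, and the same estimates hold for $b-q(s)$. Including a possible reset, a move lowers the potential by at least $7\ell/16-\ell/8\ge\ell/4$.

Finally, step 4 replaces two midpoints by two others. Let $m_j$ and $m'_j$ be the sorted midpoints before and after this step, and let $N(x)$ and $N'(x)$ count those exceeding $x$. Then

$$\sum_j|m_j-m'_j|=\int_\Lambda|N(x)-N'(x)|\,dx\le2w.$$

Each midpoint has weight at most $1/4$ in $\Phi$. Including a possible reset, a deletion raises the potential by at most $w/2+\ell/8\le w$. $\square$

### 3.2 Counting iterations

**Theorem 7.** *For every instance and every $0<\epsilon<w$, Algorithm 1 stops after at most $500KR/\epsilon$ iterations. It outputs at most $M\lceil\log_2(w/\epsilon)\rceil$ pairs $(C,A)$. In each pair, $A$ solves every $\lambda\in C$. The intervals $C$ cover $\Lambda$ except for a set of measure at most $\epsilon$.*

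*Proof.* An output set is stable throughout its cell by Lemma 5. Step 1 ensures that $\psi_\lambda(A)\le\psi_\lambda(A_0)$ at both endpoints of the cell. Both sides are affine in $\lambda$, so the inequality holds throughout the cell.

Consider a phase with greatest length $\ell$. By (1), the potential stays in an interval of length $R$. The deletions of the phase raise it by at most $Mw\le5Kw\le5R$ in total. By Lemma 6, the phase therefore has at most $24R/\ell$ moves. It also has at most $M\le w/\ell\le R/\ell$ deletions.

Every executed round has $\ell>\epsilon/M$. Summing $25R/\ell$ over the geometric sequence of lengths gives at most $50MR/\epsilon\le250KR/\epsilon$ rounds, each with two iterations.

Phase $i$ is executed only if $w/2^i>\epsilon$, which bounds the number of pairs. Every point not covered by an output lies in a remaining cell, and these have total length at most $\epsilon$. $\square$

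Now suppose that one value $\lambda\in\Lambda$ is prescribed. Alternate one iteration of the original procedure at $\lambda$ with one round of Algorithm 1, run separately with $\epsilon=0$. Stop when the former terminates or the latter outputs a cell containing $\lambda$. Let $T(\lambda)$ be the total number of iterations.

**Theorem 8.** *For every $\lambda\in\Lambda$, this method returns a set that solves $\lambda$, using at most three times as many iterations as the original procedure. Moreover,*

$$\frac1w\int_\Lambda T(\lambda)\,d\lambda=O\!\left(\frac{KD}{w}+nK^2\right).$$

*Proof.* The first assertion follows from the construction. For the second, note that the run of Algorithm 1 does not depend on the prescribed value.

Consider phases $0,\dots,n-1$, which are finite by the preceding proof. Let $\ell_t$ be the greatest cell length in round $t$. These phases have at most $nM$ deletions, so (1) and Lemma 6 give

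$$\sum_{\text{moves}}\ell_t\le4(D+Kw+nMw).$$

The deletions of phase $i$ contribute at most $w/2^i$ to $\sum_t\ell_t$, so all deletions contribute at most $2w$.

The parameters not yet covered at the start of round $t$ have measure at most $M\ell_t$. Those not covered after these phases have measure at most $w2^{-n}$, and each of them needs at most $2^n$ alternations in total. Hence

$$\int_\Lambda T(\lambda)\,d\lambda\le3M\sum_t\ell_t+3w=O(KD+nK^2w).\qquad\square$$

### 3.3 Consequences

For feature selection, take $A_0=V$ and $\Lambda=[0,w]$. Since $g$ is nondecreasing, $D=0$. The average number of iterations is then $O(nK^2)$, whatever the values of $g$ and $w$. This is $O(n^3)$ when the marginal costs are within a constant factor of one another.

For the EAR criterion, suppose that each variable takes at most $d\ge2$ values and that $\Lambda=[0,w]$ with $w\le1$. Then $R=O(n\log d)$. Thus $O(n^2\log d/(\eta w))$ iterations solve all but a fraction $\eta$ of the penalty weights.

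The iteration bounds do not depend on the lists. If $\Pi(A)$ contains all permutations with prefix $A$, the outputs are optimal among all their subsets and supersets. These are exact *strong local minima* in the sense of [5], although a single iteration is then intractable in general.

Exchanges can be included by changing the penalty. Fix $k$, and let $\kappa$ be modular with positive integer weights such that no nonempty signed sum of at most $k$ of the weights vanishes. When the weights are chosen greedily, each must avoid at most $(2n+1)^{k-1}$ values, so $K=n^{O(k)}$. Let upward iterations also evaluate the objective on the sets of larger penalty within Hamming distance $k$, and downward iterations on those of smaller penalty. Every successful iteration still changes $\kappa$ by at least 1 in the stated direction, so Lemma 6 and Theorem 7 are unchanged. By the monotonicity used in Lemma 5, each output is optimal within Hamming distance $k$ throughout its cell.

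## 4 Lower bounds

In this section, $\kappa(A)=|A|$, $\Lambda=[0,1]$ and $n=6p$. As in [1, 4], we decompose an arbitrary set function by adding a large multiple of a strictly submodular one.

**Lemma 9.** *Let $\phi$ be any set function and let $\beta\ge\max\phi-\min\phi+n$. Put $g(B)=\beta|B|(n-|B|)$ and $f=\phi+g$. Then $f$ and $g$ are submodular. For every $\pi$ and every $\lambda\in[0,1]$, the function $F_{\pi,\lambda}$ is smaller on each prefix of $\pi$ than on each set that is not a prefix.*

*Proof.* The second differences of $g$ equal $-2\beta$, and those of $\phi$ are at most $2\beta$. This gives submodularity. Since $h_\pi(\pi(i))=\beta(n-2i+1)$, the function $g-h_\pi$ is zero on prefixes and at least $2\beta$ elsewhere. Now $F_{\pi,\lambda}=\psi_\lambda+g-h_\pi$, and any two values of $\psi_\lambda$ differ by at most $\beta$. $\square$

### 4.1 Optimality of the iteration bound

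A *probe* names a permutation and receives the values of $f$ and $g$ on all its prefixes. A *batch* consists of at most $m$ simultaneous probes. Any function evaluation can be made by one probe. On the instances of Lemma 9, an iteration with at most $m$ permutations can be carried out by one batch.

**Theorem 10.** *Let $n$ be sufficiently large, $0<\epsilon\le1/2$ and $R_0\ge8n$, with $mnR_0/\epsilon\le2^{n/24}$. There are a set $H\subseteq[0,1]$ of measure $2\epsilon$ and a distribution on instances of Lemma 9 with $R\le R_0$ such that the following holds. For each $\lambda\in H$, any randomized algorithm that finds a 1-local minimum of $\psi_\lambda$ with probability at least $1/4$ needs*

$$\Omega\!\left(\frac{nR_0}{\epsilon\log(2m)}\right)$$

*batches.*

*Proof.* Put $\delta=\epsilon/p$ and $L=\lfloor R_0/(4\delta)\rfloor$. Then $L\ge4pn$ and $mL\le2^{p/4}$.

Let $V=\mathbb Z_{3p}\times\{0,1\}$. Set $z_1=\dots=z_p=0$, choose the bits $z_{p+1},\dots,z_L$ independently and uniformly, and put $x_i=(i\bmod3p,\,z_i)$. A *window* is a set

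$$W(u,v)=\{x_{u+1},\dots,x_v\},\qquad 0\le u,\quad v\le L,\quad p\le v-u\le2p.$$

Let $A_0=W(0,p)$. For $p\le j<2p$, put $\mu_j=(2p-j-\tfrac12)/p$. Define

$$\phi(W(u,v))=-\sum_{j=p}^{v-u-1}\mu_j-\delta(u+v),$$

using the smallest $u$ if a window has several representations. On all other sets, put $\phi(B)=2|B\triangle A_0|$. Then $R\le3n+p+2\delta L\le R_0$, and we apply Lemma 9 with $\beta=R_0$. Let $H$ be the union of the $p$ disjoint intervals $(\mu_j-\delta,\mu_j+\delta)$.

*The local minima.* Let $E_1$ be the event that some window has two representations. This requires $u<u'$ with $u\equiv u'\pmod{3p}$ and $z_{u+i}=z_{u'+i}$ for $1\le i\le p$. Hence $\Pr(E_1)\le L^22^{-p}\le2^{-p/2}$.

Suppose that $E_1$ fails and $|\lambda-\mu_i|<\delta$. A set that is not a window is improved by one step toward $A_0$, since $\phi$ falls by at least 2 and the penalty rises by at most 1. For a window of size $j\le i$ with $v<L$, adding $x_{v+1}$ changes $\psi_\lambda$ by $\lambda-\mu_j-\delta<0$. For a window of size $j>i$, deleting $x_{u+1}$ changes it by $\mu_{j-1}-\lambda-\delta<0$. Thus every 1-local minimum is a window with $v=L$.

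*The algorithm cannot skip ahead.* By averaging, it suffices to consider a deterministic algorithm with $Q\le L$ batches, the last of which probes its output. A probe *hits* $(u,v)$ if $W(u,v)$ is one of its prefixes. A window contains at most one element of each residue. Consequently,

> (∗) if $\pi$ hits $(u,v)$ and $u<i\le v$, then $x_i$ is whichever of the two elements of residue $i$ comes first in $\pi$.

For $p\le t\le L$, define $\phi^t$ like $\phi$, but using only the windows with $v\le t$. Let $E_2$ be the event that, for some $t$, the run on $\phi^t$ hits a pair $(u,v)$ with $u\ge t$. That run depends only on $z_1,\dots,z_t$. By (∗), for a fixed $t$, probe and $u\ge t$, a hit has probability at most $2^{-p}$. Hence $\Pr(E_2)\le mQL^22^{-p}\le2^{-p/4}$.

*Counting successful runs.* In the run on $\phi$, let $t_i$ be the maximum of $p$ and all values $v$ hit in the first $i$ batches. The answers to these batches agree with $\phi^{t_i}$. So batch $i+1$ is also that of the run on $\phi^{t_i}$, and it is determined by $z_1,\dots,z_{t_i}$.

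If $E_2$ fails and $t_{i+1}>t_i$, some probe in this batch hits a pair $(u,t_{i+1})$ with $u<t_i$. By (∗), the index of that probe and the number $t_{i+1}$ then determine all bits up to $z_{t_{i+1}}$.

Outside $E_1\cup E_2$, success requires $t_Q=L$. The whole string $z$ is then determined by the nondecreasing sequence $(t_i)$ and one probe index per batch. The probability of success is therefore at most

$$2^{-p/2}+2^{-p/4}+\binom{L+Q}{Q}m^Q\,2^{-(L-p)}.$$

If $Q\le cL/\log(2m)$ for a small absolute constant $c$, then $\binom{L+Q}{Q}m^Q\le2^{L/4}$. Since $L-p\ge L/2$, the probability is then below $1/4$ for large $n$. $\square$

An algorithm that finds local minima outside a set of measure $\epsilon$ must handle at least half of $H$. So for fixed $k$ and $k$-complete lists of size $O(n^k)$, Theorem 7 is optimal for the cardinality penalty up to a factor $O(\log n)$ in this range of parameters. Taking $\epsilon$ exponentially small also shows that the exceptional parameters cannot be eliminated with polynomially many evaluations.

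### 4.2 The original procedure

**Proposition 11.** *There is an instance with $R\le4n$ on which the original procedure takes at least $2^{n/6}$ iterations, for every $\lambda\in[0,1]$ and every choice of 2-complete lists.*

*Proof.* Divide $V$ into $p$ search blocks of size four and $p$ counter blocks of size two. Partition each search block into three *values*: an initial singleton, another singleton, and a pair. Each counter block has two singleton values. A *word* is a union of one value from each block.

We build a tree of words. Its root $A_0$ has the initial value in every search block. A node at depth $t<p$ has two children, obtained by giving search block $t+1$ one of its other values. From each node at depth $p$, a path runs through all $2^p$ counter settings in Gray code order.

Assign the interval $[0,1]$ to the root. At each branching, the child using the pair receives the closed left half of its parent's interval, and the other child receives the closed right half. Write $\mu_X$ for the midpoint of the interval of $X$.

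Represent a tree edge from $X$ to $Y$ by the set $X\cup Y$. Call the nodes and these edge sets *admissible*. An edge set contains two values in one block and one value in each other block. So two distinct admissible sets are comparable under inclusion only when they are an edge and one of its ends.

For a node $X$ at depth $t\le p$, put $\phi(X)=-8t$. If $t<p$ and $Y$ is a child of $X$, put

$$\phi(X\cup Y)=-8t-4-\mu_X|Y\setminus X|.$$

For the $i$th admissible set $S$ on the path following a node $X$ of depth $p$, put

$$\phi(S)=-8p-\mu_X(|S|-|X|)-i2^{-p}.$$

On all other sets put $\phi=n+1$, so that they are worse than $A_0$ and are never visited. Then $R\le4n$, and we apply Lemma 9. An iteration at $A$ now selects the best member of a family of sets comparable with $A$. By 2-completeness, this family includes all admissible sets comparable with $A$.

For a node $X$ at depth less than $p$ and a child $Y$,

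$$\psi_\lambda(X\cup Y)-\psi_\lambda(X)=-4+(\lambda-\mu_X)|Y\setminus X|\in[-6,-2],$$

while $\psi_\lambda(Y)-\psi_\lambda(X)\le-7$. Thus the procedure moves through an edge set to a child. It prefers the pair if $\lambda<\mu_X$ and the singleton if $\lambda>\mu_X$. It therefore reaches a node $X$ of depth $p$ with $|\lambda-\mu_X|\le2^{-p-1}$.

Each further step along the path changes $\psi_\lambda$ by $\pm(\lambda-\mu_X)-2^{-p}<0$. The procedure must take all $2(2^p-1)\ge2^p$ of these steps. $\square$

On the same instance, Algorithm 1 solves 99% of the parameters in $O(n^2)$ iterations, and the average in Theorem 8 is $O(n^3)$.

## 5 Conclusions

The question in [1] about the number of iterations has a negative answer for a single worst-case objective. It has a positive answer along the one-parameter families considered here, provided the procedure may vary the parameter as it runs. The local minima obtained are exact, and both the exceptional set and the dependence on $R/\epsilon$ are necessary.

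Several questions remain. We have shown that the dependence on $K$ is nearly optimal only for $K=n$. We do not know whether the term $nK^2$ in Theorem 8 is needed. Our bounds concern local optimality and give no approximation factor for the global minimum. Finally, we have not tested the procedure experimentally.
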